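# A Tight Clearance–Makespan Trade-off for Labeled Discs in a Square and Balls in a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the reconfiguration of labeled balls of unit diameter whose initial and goal centers lie in a cube of side $L$. The balls may touch, and their centers may leave the cube by at most $w$. The SEAR algorithm of Han, Rodriguez and Yu attains makespan $O(L)$ with clearance $w=\Theta(L)$. We determine how far this clearance can be reduced. In dimensions 2, 3, 8 and 24, for every $w$ above a constant, the worst-case optimal makespan is $\Theta(L+L\log L/w)$. In these dimensions, clearance $\Theta(\log L)$ is therefore necessary and sufficient to guarantee makespan $O(L)$. The lower bound holds for almost every labeling of any two configurations that are close-packed up to a surface term, and a polynomial-time algorithm matches it. In every other fixed dimension $k\ge4$, we obtain makespan $O(L+L\log^2L/w)$ for $w$ above a constant, although the densest packing is unknown. For feasibility alone, constant clearance suffices around any bounded connected footprint.

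## I. Introduction

A tightly packed group of robots needs both time and room to rearrange itself. Han, Rodriguez and Yu [1] showed that a modest amount of each is enough. Their shift-expand-assign-route (SEAR) pipeline dilates the configuration by a constant factor, about $4/\sqrt3$ in the plane, and then routes the robots on a grid. For dense configurations with random labels, its makespan and total distance are optimal up to a constant factor in expectation. This raises the question of how much expansion such a guarantee requires, and what is lost when less room is available.

We answer both questions for square and cubic footprints. For $n$ close-packed robots in dimension $k=2$ or $3$, the expansion factor can be lowered to
$$1+\Theta\!\left(\frac{\log n}{n^{1/k}}\right)$$
at a constant-factor cost in makespan, and no further. Between constant and logarithmic clearance, the optimal makespan is inversely proportional to the clearance.

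The paper makes two main contributions. The first is a lower bound in dimensions 2, 3, 8 and 24. If the workspace has spare volume for $F$ more robots, then only $O(F)$ neighbor relations can change per unit time, while a random labeling requires $\Omega(n\log n)$ changes. The second is a matching pipeline in which almost all robots are close-packed at every moment, and expansion takes place only in thin slabs. The pipeline accepts arbitrary configurations and works in every dimension $k\ge2$ with one extra logarithm. It also shows that the two objectives of [1] differ: constant-factor optimal *total distance* needs only constant clearance.

**Related work.** The closest result for a bounded workspace is due to Chinta, Han and Yu [2]. They obtain constant-factor optimal makespan in a rectangle when the centers are more than $4/3$ diameters apart, which allows a density of about 51%. Demaine et al. [3] treat touching discs in the unbounded plane and bound the worst-case stretch between $\Omega(n^{1/4})$ and $O(n^{1/2})$. Their lower bound concerns nearby goals and is far below the diameter of the configuration. Like ours, it uses the fact that rearranging a dense packing requires excess Voronoi area.

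Halperin et al. [4] minimize the space needed when each disc makes one straight move. Deciding feasibility for unit discs in a polygon with holes is PSPACE-hard [5]. Alpert [6] proved that sliding puzzles of squares or hexagons with a fixed fraction of holes can be solved in parallel time linear in the side length, and asked for analogues for discs. Our results give one, for configurations at least a constant distance from the walls.

Several tools are borrowed. Lemma III.2 is a version of the encoding argument of Sleator, Tarjan and Thurston [7]. The routing scheme simulates a Beneš network [8] by perfect shuffles [9]. Turning a square by a flow along concentric squares appears in Depauw [10], and Elgindi and Zlatoš [11] build a baker's map from turns of rectangles. The use of Hall's theorem for bounded-displacement matchings follows Laczkovich [12].

**Organization.** Section II defines the problem. Section III proves the lower bound, outlines the pipeline and states the trade-off. Section IV constructs and analyzes the pipeline. Section V concludes.

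## II. Problem Formulation

Fix a dimension $k\ge2$. All implicit constants depend only on $k$. A *packing* is a set of points with pairwise distances at least 1, and a *configuration* is a finite labeled packing. A *plan* moves each point at speed at most 1 so that the points form a packing at all times. Its *makespan* is its duration. A plan remains valid if it is reversed or if some robots are deleted.

**Problem 1 (Confined multi-robot path planning).** Given $L\ge2$, a *clearance* $w\ge0$, and configurations $X^I,X^G\subset[0,L]^k$ of the same $n$ robots, find a plan from $X^I$ to $X^G$ that keeps all centers in $[-w,L+w]^k$.

This is the problem of [1] after its shift step, with walls added. Contact is forbidden in [1]. Our upper bounds cover that convention by inflating the robots slightly.

Let $\delta\ge1$ be the supremum, over periodic packings, of the number of points per unit volume. A packing in a cube of side $a$ has at most $\delta(a+1)^k$ points, since it can be repeated with period $a+1$. For $k\in\{2,3,8,24\}$, the supremum is attained by the hexagonal, face-centered cubic, $E_8$ and Leech lattices [13]–[16].

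An instance is *full* if $n\ge\delta(L-1)^k$. In these four dimensions, full instances without contacts exist for every $L$. By averaging, some translate of the lattice has that many points in $[0,L-1]^k$, and we dilate them by $L/(L-1)$.

As in [1], a random instance fixes $X^I$ and the unlabeled goal set, and chooses one of the $n!$ goal labelings uniformly.

## III. Main Results

### A. Lower Bounds on Makespan

Throughout this subsection, $k\in\{2,3,8,24\}$. We embed the workspace in the flat torus of side $W=L+2w+20$, with distance $d$, and define the *spare capacity*
$$F=\delta W^k-n\ge1 .$$

A packing $P$ of the torus is *saturated* if every point of the torus is at distance less than 1 from $P$. Given constants $1<\alpha<\beta<4$, we call $x\in P$ *regular* if both of the following hold.

- (a) No $y\in P$ has $\alpha<d(x,y)<\beta$.
- (b) For every $y\in P$ with $d(x,y)>\alpha$, some $x'\in P$ has $d(x,x')\le\alpha$ and $d(x',y)\le d(x,y)-0.1$.

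**Lemma III.1.** *For suitable $\alpha,\beta$, every saturated packing $P$ of the torus has $O(\delta W^k-|P|)$ irregular points.*

*Proof.* Lift $P$ to a periodic packing of $\mathbb R^k$.

For $k=2,3$, take $\alpha=1.1$ and $\beta=1.2$. Consider the regular hexagon of unit vectors, or the face-centered cubic or hexagonal-close arrangement of twelve unit vectors. Every direction is within $45^\circ$ of a vector of the arrangement. A point at distance $\rho>1.1$ from the center is thus within
$$(\rho^2-\sqrt2\rho+1)^{1/2}\le\rho-\tfrac14$$
of one of these vectors. Hence $x$ is regular whenever the other points within distance 1.2 of $x$ form such an arrangement with each point perturbed by at most 0.1.

In the plane, every Voronoi cell has area at least $1/\delta$, with equality only for the regular hexagon formed by six touching neighbors [13]. In a saturated packing, a cell lies within distance 1 of its center and depends continuously on the nearby points. By compactness, the cell of an irregular point has area at least $1/\delta+\eta$ for a constant $\eta>0$. Summing over the torus proves the claim.

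For $k=3$, we use the following form of Hales's theorem [14], rescaled to unit diameter. Each point $x$ of a saturated packing has a *decomposition star*, which records the positions of the nearby centers. The stars form a compact space, on which there is a continuous function $g\ge0$ (a constant multiple of the deficit in Hales's score) such that
$$\operatorname{vol}(\text{Voronoi cell of }x)+a(x)=1/\delta+g(\text{star of }x).$$
The sum of $a(x)$ over a ball of radius $R$ is at most $O(R^2)$. If $g=0$, the other centers within distance 1.255 form exactly one of the two twelve-point arrangements.

By compactness, $g\ge\eta>0$ at all irregular points. Summing the identity over a ball and letting $R\to\infty$ shows that there are at most $(W^3-|P|/\delta)/\eta$ irregular points per period.

For $k=8,24$, the papers [15], [16] give, after rescaling, a radial Schwartz function $f$ with $\hat f\ge0$, $f(0)=\delta\hat f(0)>0$, and $f(x)\le0$ for $|x|\ge1$. In the latter range, $f$ vanishes only at a discrete set of radii. Choose $[\alpha,\beta]\subset(3,4)$ on which $f\le-\eta<0$. Poisson summation gives
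$$\sum_{x,y\in P}\ \sum_{v\in W\mathbb Z^k}f(x-y+v)\ge\hat f(0)\,|P|^2/W^k.$$
If $I$ points violate (a), then
$$\eta I\le|P|f(0)-\hat f(0)|P|^2/W^k\le\delta\hat f(0)\,(\delta W^k-|P|).$$
Condition (b) always holds: go distance 2 from $x$ toward $y$, and take a point of $P$ within distance 1 of that location. ∎

We next count the outcomes of local changes to a graph. Fix constants $K$ and $\Delta$. An *edit* selects a path with at most $K$ edges. It then adds or removes the edge between the ends of the path, or attaches a new leaf to its first vertex. The edit *touches* the vertices of the path and the new leaf, if any. Degrees must never exceed $\Delta$.

**Lemma III.2** (cf. [7]). *At most $2^{O(N+E)}$ graphs can be reached from a given $N$-vertex graph by at most $E$ edits, up to renaming the new vertices.*

*Proof.* Assign each edit a round, one greater than the largest round of an earlier edit touching a common vertex. If there is no such edit, assign round 1. Executing the edits round by round preserves their order at every vertex, so it is legal and produces the same graph. Edits in one round touch disjoint sets. Name each new leaf by its round and the vertex to which it was attached.

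There are $O(1)$ possible edits with a given first vertex, so there are at most $C^N$ choices for round 1. Suppose the first $j$ rounds are known and round $j$ has $E_j$ edits. The path of each edit in round $j+1$ exists in the current graph and contains a vertex touched in round $j$. Its first vertex is therefore one of $O(E_j)$ candidates, which leaves at most $C^{E_j}$ choices for round $j+1$.

There are $2^E$ sequences of positive integers with sum at most $E$. The total is at most $2^EC^{N+E}$. ∎

**Theorem III.1.** *Let $k\in\{2,3,8,24\}$, let $w\ge0$, and let $n$ be sufficiently large. For any $X^I$ and any unlabeled goal set, all but a fraction $2^{-n}$ of the goal labelings require makespan*
$$\Omega\!\left(n^{1/k}+\frac{n\log n}{F}\right).$$
*For full instances, they require makespan $\Omega\big(L+L\log L/(w+1)\big)$.*

*Proof.* For a saturated packing $P$, define a graph $H(P)$ on $P$. Join $x$ and $y$ if $d(x,y)\le\alpha$, or if $d(x,y)\le4$ and at least one of them is irregular. This graph has bounded degree.

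Any two vertices $x,y$ are connected by a path with $O(d(x,y))$ edges. Indeed, if they are not adjacent, then $x$ has a neighbor at least 0.1 closer to $y$. For regular $x$ this is (b). For irregular $x$ it follows from saturation, as at the end of Lemma III.1.

Consider a plan of makespan at most $T$, where $T\ge1$. Sample it at intervals of length $(\beta-\alpha)/3$, with the robots resting after they arrive. Extend the samples to saturated packings $P_0,\dots,P_J$, where $J=O(T)$, by adding at most $F$ *phantom* points to each. Choose $P_0$ and the point set $P_J$ independently of the labeling. We identify each robot across samples and regard all phantoms as different vertices.

Each $P_j$ has $O(F)$ irregular points by Lemma III.1. Between consecutive samples, the distance between two robots changes by less than $\beta-\alpha$. So two robots that are regular in both samples are adjacent in both graphs or in neither. Hence $H(P_j)$ and $H(P_{j+1})$ differ in $O(F)$ vertices and edges.

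This change takes $O(F)$ edits. First attach each new phantom as a leaf to a point of $P_j$ within distance 1. Next add the missing edges of $H(P_{j+1})$, whose ends are at bounded graph distance by the path property. Finally delete the surplus edges, leaving the old phantoms isolated. Degrees stay bounded throughout.

By Lemma III.2, there are at most $2^{O(n+FT)}$ possible final graphs. After isolated vertices are discarded, the goal labeling is the restriction of an isomorphism from the final graph to the fixed graph $H(P_J)$. That graph is connected, has bounded degree, and has at most $n+F$ vertices. Following a spanning tree shows that any given graph has at most $2^{O(n+F)}$ isomorphisms to it. Thus
$$\#\{\text{labelings solvable in time }T\}\le2^{O(n+FT)}.\tag{1}$$

The same number is at most $(2T+1)^{kn}$, since a ball of radius $T$ contains at most $(2T+1)^k$ goals. Take $T=c\max\{n^{1/k},\,n\log n/F\}$ for a small constant $c$. For large $n$, one of the two bounds is at most $(n/2e)^n\le2^{-n}n!$.

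A full instance has $n=\Theta(L^k)$, and $F=O((w+1)L^{k-1})$ when $w\le L$. When $w>L$, the first term of the bound suffices. ∎

### B. The Slab Pipeline and Upper Bounds on Makespan

Inequality (1) suggests that a fast plan must keep its free volume busy, for example at interfaces between large, rigidly moving blocks. Clearance $w$ pays for about $w$ interfaces that span the cube. Algorithm 1 follows this principle. Its parameter $m$ is proportional to the clearance used.

> **Algorithm 1: The slab pipeline**
> 1. **Assign:** match the robots of $X^I$, and those of $X^G$, to nearby sites of a fixed densest packing.
> 2. **Crystallize:** cut $X^I$ into $m^k$ blocks, and sweep a thin slab across each block to move its robots onto their sites.
> 3. **Route:** permute the sites by shuffles and sweeps.
> 4. **Restore:** execute step 2 for $X^G$ in reverse.

Set $\tau=1$ if $k\in\{2,3,8,24\}$, and $\tau=\log L$ otherwise. A shuffle of a block takes time $O(\tau L/m)$, and $O(\log L)$ shuffles and sweeps realize any permutation within the block. Exchanges between blocks add a geometric series with sum $O(L)$. Section IV proves the following.

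**Theorem III.2.** *For each $k\ge2$ there is a constant $w_0$ such that every instance with $w\ge w_0$ has a plan of makespan*
$$O\!\left(L+\frac{\tau L\log L}{w}\right).$$
*For $k\in\{2,3,8,24\}$, the plan can be computed with a number of real arithmetic operations polynomial in $L$.*

Theorems III.1 and III.2 together give the trade-off.

**Theorem III.3.** *Let $k\in\{2,3,8,24\}$, let $w\ge w_0$, and let $L$ be sufficiently large. The worst-case optimal makespan for Problem 1 is*
$$\Theta\!\left(L+\frac{L\log L}{w}\right).$$
*The same estimate holds for all but a fraction $2^{-n}$ of the labelings of every full instance, and hence in expectation.*

*Remark.* Without walls, the expected optimal makespan of a full instance is $\Theta(L)$. Confinement therefore costs a factor $\Theta(1+\log n/w)$.

## IV. The Slab Pipeline in Detail

We assume that $L$ exceeds a large constant. Smaller cubes are handled by increasing $L$ and $w_0$. All configurations below have diameter $O(L)$.

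### A. Expanding a Thin Layer

The first task is to put a layer of robots on a sparse grid. Linear expansion would need sideways room proportional to $L$, so we take the room from the normal direction instead. Call one coordinate the *height* and the other $k-1$ coordinates *lateral*.

**Lemma IV.1.** *A configuration with heights in $[0,1)$ can be moved onto distinct points of $2\mathbb Z^k$ in time $O(\log L)$, with every robot staying within $O(1)$ of its start. If only $O(1)$ different heights occur, time $O(1)$ suffices.*

*Proof.* A *stacking* divides the robots into $O(1)$ ordered classes, possibly empty, and raises class number $j$ by $2j$. Robots in different classes cannot collide during lateral motion. Robots at lateral distance at least 1 cannot collide during vertical motion. We may also insert $O(1)$ empty levels by raising the classes in an order-preserving way.

For a power of two $s\ge1$, the *$s$-piece* with index $u\in\mathbb Z^{k-1}$ consists of the robots whose original lateral position lies in $s(u+[0,1)^{k-1})$. Let $\Sigma_s$ be the stacking whose classes are given by $u\bmod2$, with class $0$ lowest. After shifting the lateral origin by an even integer vector, all robots lie in piece $0$ for some $s=O(L)$. The initial configuration is then $\Sigma_s$.

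We pass from $\Sigma_{2s}$ to $\Sigma_s$ in constant time, in three steps.

*Split.* Translate each $s$-piece laterally by the vector $u\bmod2\in\{0,1\}^{k-1}$. Within a $2s$-piece, no distance decreases, and different $s$-pieces end at lateral distance at least 1. Different $2s$-pieces of one class stay at lateral distance at least $2s-1\ge1$. We may therefore separate each class vertically into $2^{k-1}$ subclasses and then undo the translations. The classes are now given by $u\bmod4$.

*Reorder.* Two consecutive classes differ modulo 4 in some coordinate. Their projections to that axis lie in two disjoint sets of the form $[js,(j+1)s)+4s\mathbb Z$. Translating one class by $-1$, $0$ or $1$ along this axis puts these sets at distance at least 1. Exchange the levels of the two classes and undo the translation. A bounded number of such exchanges produces any order.

*Merge.* Make the classes that agree modulo 2 consecutive, in the order required by $\Sigma_s$. Their pieces are at lateral distance at least $s\ge1$, so they can be brought to a common level.

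Repeat until $s=1$, stopping after the last split. Each piece now has $O(1)$ robots. After inserting empty levels, raise the $j$-th lowest robot of each piece by $2j$. Distances within a piece do not decrease.

Each level $[2j,2j+1)$ now contains at most one robot over each lateral unit cube, and its occupied cubes are congruent modulo 4. Move every robot straight to the point obtained by rounding its coordinates down to even integers. Different levels stay at least 1 apart, and robots on the same level stay at least 2 apart.

If only $O(1)$ heights occur, first stack the robots in order of height. Robots in a class then have pairwise lateral distance at least 1, so they can move vertically independently. We distribute them directly among $O(1)$ levels as in the preceding paragraph. ∎

### B. Slab Moves

**Definition IV.1.** Let $b\ge1$. A pair of configurations $Y,Y'$ of the same robots is a *$b$-slab move* if

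- every robot has displacement at most $b$, and
- there is a slab of thickness $b$ such that all robots starting above it have the same displacement vector, and so do all robots starting below it.

Heights are measured normal to the slab. The move is *layered* if, in each of $Y$ and $Y'$, every unit interval contains $O(1)$ different heights.

The next lemma runs the expand, assign and route steps of [1] inside a slab.

**Lemma IV.2.** *A $b$-slab move can be executed in time $O(b+\log L)$, or $O(b)$ if it is layered. Every robot stays within $O(b)$ of its start. Robots starting farther than $2b$ from the slab travel distance $O(b)$.*

*Proof.* Let the slab consist of the heights in $[0,b]$. Call a robot *top* if it starts above $3b$, *bottom* if it starts below $-2b$, and *middle* otherwise.

The top robots are higher than all others in $Y'$ as well as in $Y$. Indeed, they end above $2b$, and any other robot either shares their displacement or ends at height at most $2b$. The symmetric statement holds for the bottom robots. In both configurations, we can therefore raise the top group and lower the bottom group by $Cb$, for any large constant $C$. Once separated, these groups can be translated rigidly as required. It remains to move the middle robots from $Y$ to $Y'$ within $O(b)$ of their starts.

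Cut the middle group into $O(b)$ layers of unit thickness. Separate the layers by sufficiently large constant gaps, placing their bases at even heights, and apply Lemma IV.1 to all of them in parallel. This takes the middle group of $Y$ to a configuration $V\subset2\mathbb Z^k$. Do the same for $Y'$, and then raise the result by $O(b)$ to get $V'\subset2\mathbb Z^k$ lying entirely above $V$. The second procedure will be run backward, so it suffices to route from $V$ to $V'$.

Any matching of grid edges can be swapped in constant time. The robots on each edge step aside by $1/2$ in opposite directions, pass, and step back. This is safe because disjoint edges are at least 2 apart. Every permutation of a grid box with sides $O(b)$ is a product of $O(b)$ such matchings [17].

Partition the lateral space into cubes of side $\Theta(b)$, so that each robot's target lies over its own cube or an adjacent one. Process the cubes in $3^{k-1}$ rounds according to their indices modulo 3. In one round, the $3\times\dots\times3$ neighborhoods of the selected cubes are disjoint. In a grid box over each neighborhood, send the robots that lie over the central cube in $V$ to their vacant targets, and return all other robots to their places. Each round takes time $O(b)$. ∎

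**Lemma IV.3 (Sweep).** *Let $Y,Y'$ be configurations in which every robot has displacement $O(1)$, and let $Y$ have diameter $O(s)$ with $s\ge1$. Then $O(s)$ $O(1)$-slab moves and one translation take $Y$ to $Y'$. Every robot stays within $O(1)$ of its start.*

*Proof.* Let $c$ bound the displacements. Let $v$ point along the first axis and have constant length at least $c+1$. Define $Y_t$ by placing robot $i$ at $y_i'-v$ if the first coordinate of $y_i$ is less than $t$, and at $y_i$ otherwise.

The first group has first coordinates below $t-1$, and the second has first coordinates at least $t$. So $Y_t$ is a packing, and $(Y_t,Y_{t+1})$ is an $O(1)$-slab move. After the last such move, translate everything by $v$. ∎

**Lemma IV.4 (Parallel execution).** *Cut a box into sub-boxes by at most $m-1$ hyperplanes normal to each axis. Suppose that each robot is assigned to a sub-box and lies within $O(1)$ of it in both $Y$ and $Y'$. Suppose also that the robots of each sub-box, taken alone, can go from $Y$ to $Y'$ in time $T$ within distance $O(b)$ of that sub-box, where $b\ge1$ and $mb=O(L)$. Then all robots can go from $Y$ to $Y'$ in time $T+O(m(b+\log L))$ within distance $O(mb)$ of the box.*

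*Proof.* For each cut in turn, translate all robots assigned beyond that cut by $Cb$ along its normal, for a large constant $C$. Two robots that have received different translations differ by at least $Cb-O(1)$ in some coordinate. Each intermediate configuration is thus a packing, and each step is an $O(b)$-slab move.

Run the individual plans simultaneously in the separated sub-boxes. Then reverse the corresponding separation of $Y'$. ∎

### C. Assignment Without Expansion

We now replace the sparse grid of [1] by a packing of maximum density.

**Lemma IV.5.** *There are an integer $q\ge1$, a positive diagonal matrix $D$, and an injection $z:\mathbb Z^k\times\{1,\dots,q\}\to\mathbb R^k$ with the following properties.*

1. *The image of $z$ is a packing, and $|z(u,a)-Du|=O(1)$.*
2. *Every finite packing has an injection into this image with displacements $O(1)$.*
3. *For $k\in\{2,3,8,24\}$, the image is a lattice and $z(u,a)=Du+z(0,a)$.*

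*Proof.* Each of the four optimal lattices has a rational Gram matrix, so it contains $k$ orthogonal nonzero vectors. Rotate these onto the positive axes, take them as the columns of $D$, and let the $z(0,a)$ represent the cosets of $D\mathbb Z^k$. Then $q/\det D=\delta$.

In other dimensions, take $q=1$ and $D=\delta^{-1/k}I$, so that again $q/\det D=\delta$. Call $D(u+[0,1)^k)$ the *cell* of $u$. Let $Z$ be a packing of maximum cardinality in a large cube made of cells, and let $U$ be a set of these cells.

By averaging, some translate of a periodic packing with density close to $\delta$ has more than $|U|-1$ points in the cells of $U$. These points form a packing $Y$ with $|Y|\ge|U|$. At least $|Y|$ points of $Z$ lie at distance less than 1 from $Y$, since otherwise replacing them by $Y$ would enlarge $Z$. Hall's theorem now assigns to each cell a different point of $Z$ within distance 1 of it. Let the cube exhaust $\mathbb R^k$ and pass to a pointwise convergent subsequence. The limit satisfies property 1.

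For property 2, let $Y$ be a finite packing and $A$ its open 1-neighborhood. We claim that
$$|Y|\le\delta\operatorname{vol}(A).\tag{2}$$
Take $R>\operatorname{diam}A$ and a uniformly random translate of a periodic packing of density $\delta'$. Delete its points in $A+R\mathbb Z^k$ and insert $Y+R\mathbb Z^k$. The result is a packing with expected density
$$\delta'+R^{-k}\big(|Y|-\delta'\operatorname{vol}(A)\big).$$
This is at most $\delta$, by the bound for cubes in Section II. Letting $\delta'\to\delta$ gives (2).

The cells that meet $A$ carry at least $\delta\operatorname{vol}(A)\ge|Y|$ pairs $(u,a)$. Applied to every subset of a given finite packing, this is Hall's condition, and property 2 follows. ∎

We call the image of $z$ the *crystal* and the pairs $\omega=(u,a)$ its *sites*. Integer vectors act on sites by translating $u$. A *block* is the set of sites with $u$ in a box. To *execute* a permutation $\pi$ of a block is to move a robot from $z(\omega)$ to $z(\pi(\omega))$ for every site $\omega$ of the block. Clearance is measured from the union of the block's cells.

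### D. Routing on the Crystal

For $k\in\{2,3,8,24\}$, the sweeps and turns below use only slab moves between subsets of the lattice, provided that we choose $v\in D\mathbb Z^k$ in Lemma IV.3. With $\xi=D^{-1}x$, their slabs are parallel to level sets of $\xi_i$, $\xi_i\pm\xi_j$ or $\xi_i\pm2\xi_j$. On the lattice, these functions take values in finitely many cosets of $\mathbb Z$, so the moves are layered. In every dimension, each $O(b)$-slab move of a sweep or turn thus takes time $O(b+\tau)$.

Fix two coordinate axes. Suppose that the projection of a block to these axes is divided into $h\times h$ *tiles*, where $h$ is even and the tiles all have size $b\times b$ or all have size $2b\times b$. In *tile coordinates*, the tile centers are the points $(x,y)\in(\mathbb Z+\frac12)^2$ with $|x|,|y|<h/2$. The *quarter turn* translates tile $(x,y)$ to tile $(-y,x)$. It preserves the position within the tile, the other $k-2$ coordinates, and the index $a$.

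**Lemma IV.6.** *The quarter turn can be executed in time $O(h(b+\tau))$ with clearance $O(b)$.*

*Proof.* For odd $\ell<h$, *ring* $\ell$ consists of the $4\ell$ tiles with $\max(|x|,|y|)=\ell/2$. Divide the tiles into four *sectors*. The first is $\{-x\le y<x\}$, with outward direction $e=(1,0)$ and travel direction $v=(0,1)$. The others are its rotations by multiples of $90^\circ$.

Moving each tile of a ring by the vector $v$ of its sector advances the ring one position. Ring $\ell$ must advance $\ell$ times. After $t$ steps, call ring $\ell$ *active* if $\ell>t$ and *finished* otherwise. Step $t+1$ advances the active rings. This defines a *nominal site* for each robot at each step $t=0,\dots,h-1$.

A *grain* is a choice of a sector and a status, so there are eight grains. For $p\in\mathbb Z^2$, let $[p]\in\mathbb Z^k$ be the site translation that shifts tiles by $p$. Fix a large even constant $G$. After $t$ steps, we place the robot with nominal site $\omega$ at
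$$\begin{cases}z(\omega)+D[Ge]&\text{in a finished grain},\\ z(\omega-[tv])+D[tv+2Ge]&\text{in an active grain}.\end{cases}\tag{3}$$
Each grain thus occupies part of its own translate of the crystal.

*One step.* Translate each active grain by its vector $D[v]$. Every robot is now at the position that (3) prescribes for step $t+1$ and its new nominal site, but with its old grain. It remains to transfer the robots whose grain has changed.

We claim that transferring any subset of them gives a packing. Robots using the same grain have different nominal sites, so they occupy different points of one translate of the crystal.

To compare different grains, let $p$ be the center of a robot's nominal tile. For both its old and its new grain, we have $p\cdot e-|p\cdot v|\ge-1$. Moreover, $p\cdot e>t/2$ if that grain is active, and $p\cdot e\le(t+1)/2$ if it is finished. In tile coordinates, the robot lies within $O(1)$ of the reference point $p+2Ge$ or $p+Ge$, respectively. This constant is independent of $G$ and $b$.

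For two different grains in one sector, the reference points differ by at least $G-\frac12$ in direction $e$. For grains in different sectors, take $e,v$ from the first. The function $x\mapsto x\cdot e-|x\cdot v|$ is then at least $G-1$ at the first reference point and at most $1-G$ at the second. For large $G$, this proves the claim. The same inequalities show that the translation of the active grains is collision-free.

Each robot to be transferred has displacement $O(b)$. It lies within $O(G)$ tiles of one of the six lines $x=\pm y$, $x=\pm t/2$, $y=\pm t/2$. Six $O(b)$-slab moves, each fixing the robots outside its slab, therefore complete the step.

*Start and finish.* At $t=0$ all rings are active, and (3) translates each sector by $2Ge$. Write
$$2e=\varepsilon_1(1,1)+\varepsilon_2(1,-1),$$
where the signs record the sides of the two diagonals on which the sector lies. Translate first by $G\varepsilon_1(1,1)$ and then by $G\varepsilon_2(1,-1)$. The first translation separates two halves of the block and is parallel to the other diagonal, so both are $O(b)$-slab moves. At $t=h-1$ all rings are finished, and we remove the offsets $Ge$ by reversing this procedure with $G/2$ in place of $G$. ∎

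Next consider a cubic block of side $s=2^rb$, where $r\ge2$ and $s\ge\log L$. Write the indices of its $b\times b$ tiles in binary as $(x_1\dots x_r,\ y_1\dots y_r)$, most significant bit first. A bar denotes complementation. The *$b$-shuffle* translates tiles according to
$$\sigma:\ (x_1\dots x_r,\ y_1\dots y_r)\mapsto(y_1x_1\dots x_{r-1},\ y_2\dots y_r\bar x_r).$$

**Corollary IV.1.** *The $b$-shuffle and its inverse can be executed in time $O(s+\tau s/b)$ with clearance $O(b)$.*

*Proof.* Using Lemma IV.4, apply a quarter turn with $2b\times b$ tiles to each of the halves $y_1=0$ and $y_1=1$. The indices become
$$(\bar y_2\dots\bar y_rx_r,\ y_1x_1\dots x_{r-1}).$$
Then apply the inverse quarter turn with $b\times b$ tiles to the whole block. It sends $(X,Y)$ to $(Y,\bar X)$, which gives $\sigma$. ∎

We use the factorization behind the Beneš network [8]. Every permutation of a finite product $A_1\times\dots\times A_j$ is a product of $2j-1$ permutations that change, respectively, only the coordinate
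$$A_1,\ \dots,\ A_{j-1},\ A_j,\ A_{j-1},\ \dots,\ A_1.\tag{4}$$
Each change may depend on all coordinates. For $j=2$ this is König's edge-coloring theorem for regular bipartite multigraphs, and the general case follows by induction.

**Lemma IV.7.** *Every permutation of a cubic block of side $s=2^r\ge\log L$ can be executed in time $O(\tau s\log s)$ with clearance $O(1)$.*

*Proof.* Apply (4) to the $kr$ coordinate bits, followed by the index $a$. List the bits axis by axis, from least to most significant. The middle factor changes only $a$, so it has bounded displacement and is executed by one sweep.

Consider the factor that changes the bit $x_{r-t}$ of some axis. Let $\sigma$ be the 1-shuffle for this axis and any second axis. Conjugating the factor by $\sigma^t$ gives a permutation that changes only the least significant bit. This also has bounded displacement and is executed by one sweep.

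Between consecutive factors for the same axis, the conjugations cancel to a single $\sigma^{\pm1}$. In total we use $O(r)$ shuffles and sweeps, each taking time $O(\tau s)$. ∎

**Lemma IV.8.** *Let $m=2^p\le\log^2L$, and let $S=\Theta(L)$ be a power of two. Every permutation of a cubic block of side $S$ can be executed in time $O(L+\tau L\log L/m)$ with clearance $O(m)$.*

*Proof.* Divide the block into $m^k$ sub-blocks of side $S/m$. Call a permutation *internal* if it preserves each sub-block. By Lemmas IV.4 and IV.7, an internal permutation can be executed within the stated bounds.

Let $A_i$ consist of the $p$ leading bits of coordinate $i$, and let $A_{k+1}$ be the position within a sub-block. By (4), it suffices to execute a permutation $\pi$ that changes only one $A_i$ with $i\le k$.

For $j=0,\dots,p-1$, let $\sigma_j$ apply the $(m/2^j)$-shuffle, for axis $i$ and a fixed second axis, in every dyadic sub-cube of side $S/2^j$. Each of these shuffles has $r=\log_2(S/m)\ge p+2$, because $L$ is large. Hence $\sigma_j$ moves the bits in positions $j+1,\dots,j+p$ of coordinate $i$ one position to the right.

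The composition $\Phi=\sigma_{p-1}\cdots\sigma_0$ permutes bit positions, up to complementation, and carries $A_i$ to positions $p+1,\dots,2p$. Therefore $\Phi\pi\Phi^{-1}$ is internal. We execute $\Phi$, then this internal permutation, and then $\Phi^{-1}$.

By Corollary IV.1 and Lemma IV.4, $\sigma_j$ needs clearance $O(2^j\cdot m/2^j)=O(m)$ and time
$$O\big(S/2^j+\tau S/m+m\log L\big).$$
The sum over $j<p$ is within the stated bound. ∎

### E. Performance Analysis

*Proof of Theorem III.2.* Let $m$ be the largest power of two not exceeding $\min\{w/C,\ \tau\log L\}$, where $C$ is a large constant and $w_0\ge C$.

Assign $X^I$ and $X^G$ to nearby sites by Lemma IV.5. Cut the cube into $m^k$ equal sub-cubes and apply Lemmas IV.3 and IV.4. Each configuration reaches its sites in time $O((L/m+m)\log L)$ with clearance $O(m)$.

All assigned sites lie in one block with sides $\Theta(L)$, located within $O(1)$ of $[0,L]^k$. Fill its empty sites with virtual robots. It remains to execute a permutation of this block.

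Let $S$ be the largest power of two not exceeding the shortest side. Cut the block by a grid into $O(1)$ *bricks* with sides between $S/4$ and $S/2$. Any two adjacent bricks lie in a cubic sub-block of side $S$. We claim that every permutation is a product of $O(1)$ permutations, each supported on two adjacent bricks.

Every permutation is a product of two involutions. Each involution splits into $O(1)$ involutions, each of which acts within one brick or exchanges at most $(S/4)^k$ sites of one brick with sites of another. In the second case, follow a simple path of adjacent bricks between the two. Carry the first set along the path by exchanging it with any equally large set in the next brick. On reaching the last brick but one, perform the required exchange, and then undo the earlier exchanges. This proves the claim.

Execute each factor by Lemma IV.8, isolating its cubic sub-block by Lemma IV.4 with at most two cuts per axis. The clearance is $O(m)$, which is at most $w$ for large $C$. The makespan is
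$$O(L+\tau L\log L/m)=O(L+\tau L\log L/w).$$

In the four lattice dimensions the crystal is explicit. The construction then consists of bipartite matchings, edge colorings and polynomially many straight-line motions, so it runs in polynomial time. ∎

### F. Total Distance and General Footprints

If $n=\Theta(L^k)$, at most half of the goals lie within distance $cL$ of a given start, for a small constant $c$. A random labeling then needs expected total distance $\Omega(L^{k+1})$ even without walls, as observed in [1]. Constant clearance is enough to match this.

**Theorem IV.1.** *For each $k\ge2$, every instance of Problem 1 with $w$ at least a suitable constant has a plan of total distance $O(L^{k+1})$.*

*Proof.* Consider an $O(1)$-slab move on a configuration of diameter $O(s)$, where $s\ge\log L$. By Lemma IV.2, $O(s^{k-1})$ robots travel $O(\log L)$ and the others travel $O(1)$. The move costs total distance $O(s^k)$. A sweep or a 1-shuffle therefore costs $O(s^{k+1})$.

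Crystallize each configuration by a single sweep. In Lemma IV.8, take $m=\Theta(\log L)$ and use 1-shuffles for every $\sigma_j$; these move the leading bits in the same way. Process the sub-cubes one at a time, isolating each with at most two cuts per axis. The clearance is then $O(1)$.

The $O(m^k)$ isolations cost $O(m^kL^k)$. The work inside the sub-cubes costs
$$O\Big(L^k\Big(\sum_j L/2^j+(L/m)\log L\Big)\Big)=O(L^{k+1}).\qquad∎$$

For feasibility, the footprint need not be a cube.

**Theorem IV.2.** *For each $k\ge2$ there is a constant $w_1$ with the following property. If $K\subset\mathbb R^k$ is bounded and connected, any two configurations of the same robots with centers in $K$ are joined by a plan that keeps all centers within distance $w_1$ of $K$.*

*Proof.* Let $Z$ be a packing of maximum cardinality in $K$. By the replacement argument of Lemma IV.5 and Hall's theorem, each configuration has an injection into $Z$ with displacements less than 1. Lemma IV.3 realizes these injections.

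The open unit balls around the points of $Z$ cover the connected set $K$. So the graph joining points of $Z$ at distance less than 2 is connected, and the transpositions along its edges generate all permutations of $Z$. Each such transposition is a 2-slab move. In Lemmas IV.2 and IV.3, the diameter affects only the time, so all centers stay within a constant of $K$. ∎

## V. Conclusion

For squares and cubes, the constant-factor expansion used by SEAR can be replaced by a logarithmic additive margin, and no margin of smaller order guarantees makespan $O(L)$. A constant margin already gives feasibility. For dense instances with random labels, it also gives constant-factor optimal expected total distance.

The constants in the construction are large, and we have not implemented it. Outside dimensions 2, 3, 8 and 24, the upper bound is an existence result, and the lower bound would require an analogue of Lemma III.1. The optimal makespan in curved containers is also left open.
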